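# Coded Power Control: Performance Analysis with Several Informed Decision-Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larrousse and Lasaulce determined how well two decision-makers (DMs) can coordinate through their actions when one of them knows an i.i.d. state in advance and the other monitors it through a noisy channel. We study the case in which foresight is distributed. Each of $K$ DMs knows one component of the state non-causally and is monitored through its own memoryless channel, whose output all the other DMs observe. When the components are independent, we characterize the implementable distributions for every $K$, whether or not past states are observed. There is one information constraint per informed DM, and it involves an auxiliary conversation whose length cannot be bounded in general. We then allow arbitrarily correlated components, for two DMs who observe past states. The natural conditional version of the constraints remains sufficient, but it is no longer necessary. It becomes necessary once the information cost is halved, and a construction based on Reed–Solomon codes shows that this factor of two is the best possible. As an application, we find the exact monitoring capacity needed for perfect spectrum sharing in a cognitive radio model with two primary transmitters.

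## I. Introduction

Suppose that several decision-makers (DMs) share a payoff that depends on a random state, and that they can communicate only through the actions that earn this payoff. In coded power control (CPC), the DMs are transmitters (Txs) and the actions are power levels. The main theorem of Larrousse and Lasaulce [1] covers one DM who foresees the state $X_0$ and one who sees past states and a noisy version $Y$ of the first DM's past actions. It says that a distribution of the state and the two actions is implementable if and only if
$$I(X_0;X_2)\le I(X_1;Y\mid X_0,X_2).\tag{1}$$
In a network, however, each Tx is more likely to foresee its own traffic or its own link. Every Tx then has something to say, and what is worth saying depends on what the others have already said.

Constraint (1) extends the perfect-monitoring results of [2], [3]. It was later generalized to state-dependent monitoring and to unobserved past states [4], [5]; see also [7]. All these results have a single informed DM, and [4] singles out symmetric, interacting strategies as a harder problem. The closest work is [6]. It treats any number of DMs with causal state information, two DMs of whom one has non-causal information, and some special cases in which both do. Interaction is better understood over dedicated links [8]–[12], where the transmitted symbols do not enter the payoff and past source symbols are not disclosed.

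We prove two results. Theorem 1 solves the problem for any number of informed DMs with independent states and separate monitoring channels. Its case $K=1$ gives (1) and the non-causal theorem of [5]. Theorem 2 concerns two DMs with correlated states and observed past states. Here the formula suggested by interactive source coding fails, because a message can be used before a state is disclosed and used again afterwards. We prove that this reuse is worth at most a factor of two in information, and that it can come arbitrarily close to that factor. We do not determine the exact implementable set for correlated states.

## II. Problem statement

All alphabets are finite and logarithms are natural. There are $K$ informed DMs with actions $X=(X_1,\dots,X_K)$, and one uninformed DM, the *follower*, with action $A\in\mathcal A$. Taking $|\mathcal A|=1$ removes the follower. The state $S=(S_1,\dots,S_K)$ is i.i.d. over stages $i=1,\dots,T$ with law $\rho$. Without loss of generality, each marginal $\rho_k$ has full support. We write $S_k(i)$ for the value at stage $i$, $S_k^T$ for the whole sequence, and $S_k^{<i}$, $S_k^{>i}$ for its past and future parts.

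At stage $i$, DM $k$ generates a signal $Y_k(i)$ with law $\Gamma_k(\cdot\mid S_k(i),X_k(i),A(i))$. The channel noises are independent across DMs and stages. After the stage, every DM other than $k$ observes $Y_k(i)$. Strategies therefore have the form
$$X_k(i)=\sigma_{k,i}\big(S_k^T,Y_{-k}^{<i}\big),\qquad A(i)=\tau_i\big(Y^{<i}\big),$$
where $Y=(Y_1,\dots,Y_K)$ and $Y_{-k}$ omits $Y_k$. We say that *states are revealed* if each $S_k$ is a function of $Y_k$. The model of [1] is the case $K=1$, with $S_1=X_0$, $A=X_2$ and $Y_1$ equal to the pair $(X_0,Y)$ in (1).

**Definition 1 (Implementability).** As in [5], a distribution $\overline Q$ is implementable if, for every $\epsilon>0$ and all large $T$, some strategies make $\frac1T\sum_i P_{S(i)X(i)A(i)}$ lie within $\epsilon$ of $\overline Q$. The set of implementable distributions is denoted by $\mathcal I$.

Strategies can be repeated or alternated on consecutive segments of time. Hence one horizon $T$ per $\epsilon$ suffices, and $\mathcal I$ is closed and convex. Private or common randomization only produces mixtures, so it does not enlarge $\mathcal I$. For a payoff $w(s,x,a)$, the best long-run value is $w^*=\max_{\overline Q\in\mathcal I}\mathbb E_{\overline Q}[w]$.

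## III. Main analytical results

Notation: $\Delta(\mathcal B)$ is the set of distributions on $\mathcal B$, and $h$ is the binary entropy function. The auxiliary variables below refer to a single realization of the state.

**Definition 2 (Scheme).** A scheme is a joint law of the form
$$\rho(s)\prod_{j=1}^{r}P(u_j\mid u^{j-1},s_{k_j})\;\mathbf 1\{a=a(u)\}\prod_{k=1}^K P(v_k,x_k\mid u,s_k)\,\Gamma_k(y_k\mid s_k,x_k,a).\tag{2}$$
The number $r$, the speakers $k_1,\dots,k_r$ and the finite auxiliary alphabets are arbitrary. We call $U=(U_1,\dots,U_r)$ a *conversation* and write $U^j=(U_1,\dots,U_j)$. The *outcome* of the scheme is its $(S,X,A)$-marginal.

**Theorem 1.** *Let $\rho=\rho_1\times\dots\times\rho_K$. Then $\mathcal I$ is the closure of the set of outcomes of schemes satisfying*
$$I(S_k;U)\le I(V_k;Y_k\mid U)-I(V_k;S_k\mid U),\qquad k=1,\dots,K.\tag{3}$$
*The set $\mathcal I$ is unchanged if each DM $k$ also observes its own past signals $Y_k^{<i}$. If states are revealed, (3) can be replaced by*
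$$I(S_k;U)\le I(X_k;Y_k\mid S_k,U),\qquad k=1,\dots,K.\tag{4}$$

For $K=2$ and $\theta>0$, let $\mathcal R(\theta)$ be the closure of the set of outcomes of schemes satisfying
$$\theta\, I(S_k;U\mid S_{3-k})\le I(X_k;Y_k\mid S_k,U),\qquad k=1,2.\tag{5}$$

**Theorem 2.** *Let $K=2$, with no follower and with revealed states. For every $\rho$,*
$$\mathcal R(1)\subseteq\mathcal I\subseteq\mathcal R(1/2).$$
*Both constants are optimal. For every $\theta<1$ there is an instance with $\mathcal R(\theta)\not\subseteq\mathcal I$, and for every $\theta>1/2$ there is an instance with $\mathcal I\not\subseteq\mathcal R(\theta)$.*

### A. Proof of Theorem 1

Put $\Phi_k=I(S_k;U,V_k)-I(V_k;Y_k\mid U)$, so that (3) reads $\Phi_k\le0$.

**Lemma 1.** *(a) A finite mixture of schemes is a scheme. Its outcome and all terms in (3)–(5) are the corresponding averages.*

*(b) If $\rho$ is a product, the states are independent given $U^j$, and $U_j$ changes only the posterior of $S_{k_j}$. In particular,*
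$$I(S_k;U)=\sum_{j:k_j=k}I(S_k;U_j\mid U^{j-1}).$$

*Proof.* For (a), insert constant messages so that all conversations have the same speakers. Then prepend a message, independent of $S$, that names the scheme. For (b), note that each message kernel in (2) involves a single component of $s$. ∎

**Converse proof.** We allow every DM to use all of $Y^{<i}$. List the signals in the order $Y_1(1),\dots,Y_K(1),Y_1(2),\dots$. For any initial segment $\pi$ of this list,
$$P(s^T,\pi)=\prod_k g_k(s_k^T,\pi),$$
where $g_k$ is the product of the prior of $s_k^T$ and the factors $\Gamma_k$ of DM $k$'s signals in $\pi$. So the sequences $S_1^T,\dots,S_K^T$ are independent given $\pi$.

Fix a stage $i$. If the signal following $\pi$ belongs to DM $k$, its law given $(\pi,S^T)$ depends only on $(\pi,S_k^T)$. By the independence just shown, its law given $(\pi,S(i))$ depends only on $(\pi,S_k(i))$. Thus $U=Y^{<i}$ is a conversation about $S(i)$.

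Set $V_k=S_k^{>i}$. The action $A(i)$ is a function of $U$. The triples $(S_k(i),V_k,X_k(i))$ are functions of $(S_k^T,U)$, so they are independent given $U$. The variables of stage $i$ therefore form a scheme. Denote its values of $\Phi_k$ by $\Phi_k(i)$.

We now use the telescoping behind Csiszár's sum identity, as in [5]. Let $\Psi_i=I(S_k^{>i};Y^{\le i})$, so that $\Psi_0=\Psi_T=0$. The chain rule gives
$$\begin{aligned}\Psi_{i-1}&=I(V_k;U)+I(S_k(i);U\mid V_k),\\ \Psi_i&=I(V_k;U)+I(V_k;Y(i)\mid U).\end{aligned}$$
Here $S_k(i)$ is independent of $V_k$, and $Y_{-k}(i)$ is independent of $(V_k,Y_k(i))$ given $U$. Hence $\Psi_{i-1}-\Psi_i=\Phi_k(i)$ and $\sum_i\Phi_k(i)=0$. By Lemma 1(a), the uniform mixture of the $T$ schemes satisfies (3). Its outcome is the time-averaged distribution, which proves the converse. ∎

For the direct part we use the finite form of the Poisson matching lemma of Li and Anantharam [13].

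**Lemma 2.** *Let $(E_\omega)_{\omega\in\Omega}$ be i.i.d. standard exponential variables, with $\Omega$ finite. For $P\in\Delta(\Omega)$ put $\omega_P=\arg\min_\omega E_\omega/P(\omega)$. Then $\omega_P\sim P$, and for every $P'\in\Delta(\Omega)$,*
$$\Pr(\omega_{P'}\ne\omega\mid\omega_P=\omega)\le P(\omega)/P'(\omega).$$

**Implementability.** Fix a scheme satisfying (3).

*Step 1: strict inequalities.* Call DM $k$ *audible* if $\Gamma_k(\cdot\mid s^*,x,a)\ne\Gamma_k(\cdot\mid s^*,x',a)$ for some $s^*,a,x,x'$, and *mute* otherwise.

For a mute DM, $V_k-(S_k,U)-Y_k$ is a Markov chain. So (3) forces $I(S_k;U)=0$, and we may take $V_k$ constant.

For an audible DM, let the follower play $a$ and let $V_k$ be a fair bit independent of $S_k$. Let DM $k$ play $x'$ if $V_k=1$ and $S_k=s^*$, and $x$ otherwise. The resulting channel from $V_k$ to $Y_k$ has positive capacity. With $U$ and the other $V$'s constant, this is a scheme with $\Phi_k<0$ and all other $\Phi$'s zero.

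Mix in these schemes with small weights. Since $\mathcal I$ is closed, we may assume that (3) is strict for every audible DM.

Let $\iota_j=I(S_{k_j};U_j\mid U^{j-1})$. By Lemma 1(b), we can choose rates $R_j>\iota_j$ for the messages of audible DMs so that
$$\sum_{j:k_j=k}R_j<H(V_k\mid U,S_k)-H(V_k\mid U,Y_k).\tag{6}$$
Messages of mute DMs have $\iota_j=0$, and we give them $R_j=0$. Put $M_j=\lceil e^{nR_j}\rceil$.

We use $B$ blocks of $n$ stages. Bold letters denote sequences over a block, and $P^n$ denotes a product kernel of the scheme. Each encoding below uses a fresh, commonly known family of exponentials. We first describe the *ideal run*, in which every DM is handed the correct result of every decoding.

*Step 2: describing a message.* For block $b$ and $j=1,\dots,r$, DM $k_j$ selects $(\mathbf u_j,m_j(b))=\omega_P$, where
$$P=P^n(\cdot\mid\mathbf u^{j-1},\mathbf s_{k_j})\times\mathrm{Unif}\{1,\dots,M_j\}.$$
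A listener who knows $\mathbf u^{j-1}$ and $m_j(b)$ computes $\omega_{P'}$ with $P'=P^n(\cdot\mid\mathbf u^{j-1})\times\delta_{m_j(b)}$. By Lemma 2, its error probability is at most
$$\mathbb E\min\left\{1,\ \frac{P^n(\mathbf u_j\mid\mathbf u^{j-1},\mathbf s_{k_j})}{M_j\,P^n(\mathbf u_j\mid\mathbf u^{j-1})}\right\}.$$
For an audible speaker this tends to zero by the law of large numbers, since $R_j>\iota_j$. For a mute speaker, $P=P'$ and there is no error.

*Step 3: acting and signalling.* In block $b$ the follower plays $a(\cdot)$ symbol by symbol on that block's $\mathbf u$. DM $k$ must convey the tuple
$$m=\big(m_j(b+r+1-j)\big)_{j:k_j=k},$$
with a dummy entry whenever the block index exceeds $B$. It selects $(\mathbf v_k,m)=\omega_P$ with $P=P^n(\cdot\mid\mathbf u,\mathbf s_k)\times\delta_m$. It then draws its actions from $P^n(\cdot\mid\mathbf v_k,\mathbf u,\mathbf s_k)$. Whatever the tuples $m$ are, the variables of block $b$ are exactly i.i.d. with law (2).

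The other DMs decode $m$ by computing $\omega_{P'}$ with $P'=P^n(\cdot\mid\mathbf u,\mathbf y_k)\times\mathrm{Unif}$. Given $(\mathbf u,\mathbf s_k,\omega_P)$, the sequence $\mathbf y_k$ is independent of the exponentials used in this encoding. So Lemma 2 bounds the error probability by
$$\mathbb E\min\left\{1,\ \frac{P^n(\mathbf v_k\mid\mathbf u,\mathbf s_k)}{P^n(\mathbf v_k\mid\mathbf u,\mathbf y_k)}\prod_{j:k_j=k}M_j\right\}.$$
For an audible DM this tends to zero by (6). A mute DM has nothing to convey.

*Step 4: timing.* The index $m_j(b)$ travels in block $b-r-1+j$. This is one block after $m_{j-1}(b)$, and no later than block $b-1$. So each speaker knows $\mathbf u^{j-1}$ when it needs it, and everyone knows $\mathbf u$ when block $b$ starts.

At most $r^2$ indices have $b-r-1+j\le0$. Send them in a preamble, in increasing order of $j$, with ordinary channel codes for the positive-capacity channels of Step 1. This takes at most $\kappa n$ stages, with $\kappa$ independent of $B$, and has vanishing error probability.

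The actual run coincides with the ideal run unless some decoding in the ideal run fails. For fixed $B$, the probability of this event vanishes as $n\to\infty$. The time-averaged distribution is then within $\kappa/B+o(1)$ of the outcome in total variation. Letting $B\to\infty$ shows that the outcome lies in $\mathcal I$.

Finally, if states are revealed, the right side of (3) equals $I(V_k;Y_k\mid S_k,U)$. This is at most $I(X_k;Y_k\mid S_k,U)$, with equality for $V_k=X_k$. That gives (4). ∎

### B. Comments on Theorem 1

The left side of (3) is what DM $k$ discloses about its state before the stage is played. The right side is the Gel'fand–Pinsker rate [14] carried by its actions. The constraints are coupled through the common conversation.

For $K=1$ the conversation can be replaced by the follower's action. Replacing $(U,V_1)$ by $(A,(U,V_1))$ preserves (3) and gives the condition of [5]. With revealed states,
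$$I(S_1;A)\le I(S_1;U)\le I(X_1;Y_1\mid S_1,U)\le I(X_1;Y_1\mid S_1,A),$$
and the choice $U=A$ gives (1).

The optimal payoff has a formula that does not mention conversations. For $\lambda\in\mathbb R_+^K$ and $p\in\prod_k\Delta(\mathcal S_k)$, let the $S_k\sim p_k$ be independent and put
$$f_\lambda(p)=\max\Big\{\mathbb E[w]+\sum_k\lambda_k\big(I(V_k;Y_k)+H(S_k\mid V_k)-H(\rho_k)\big)\Big\}.$$
The maximum is over $a\in\mathcal A$ and kernels $P(v_k,x_k\mid s_k)$. By the support lemma [15, App. C], $|\mathcal V_k|\le|\mathcal S_k||\mathcal X_k|$ suffices, so $f_\lambda$ is continuous. Let $F_\lambda$ be the least function above $f_\lambda$ that is concave in each $p_k$ separately. The use of such envelopes for conversations comes from [16], [9].

**Proposition 1.** *If $\rho$ is a product and all $K$ informed DMs are audible, then*
$$w^*=\inf_{\lambda\ge0}F_\lambda(\rho_1,\dots,\rho_K).$$
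*If moreover $\rho$, the $\Gamma_k$ and $w$ are rational, $w^*$ can be computed to any prescribed accuracy.*

*Proof.* The vectors $(\mathbb E[w],\Phi_1,\dots,\Phi_K)$ of schemes form a bounded convex set. By Step 1, it contains a point with all $\Phi_k<0$. Lagrange duality gives
$$w^*=\inf_{\lambda\ge0}\ \sup\Big(\mathbb E[w]-\sum_k\lambda_k\Phi_k\Big).$$
Optimizing separately for each value of $U$ turns the supremum into $\sup_U\mathbb E f_\lambda(p(U))$, where $p(U)$ is the vector of posteriors.

As a function of the prior, this supremum lies above $f_\lambda$. It is separately concave, because any finite splitting of $p_k$ is produced by a first message of DM $k$. It lies below every separately concave majorant of $f_\lambda$, by Lemma 1(b) and Jensen's inequality. So it equals $F_\lambda$.

To approach $w^*$ from below, enumerate the rational schemes that satisfy (3) strictly. To approach it from above, enumerate rational $\lambda$ and rational polynomials $\Pi>f_\lambda$ whose Hessian in each $p_k$ is negative definite on the simplex. Each such pair gives $w^*\le\Pi(\rho)$. These strict inequalities on compact sets can be verified in finite time whenever they hold.

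It remains to see that the upper bounds converge. Take independent $Z_k\in\Delta(\mathcal S_k)$ with means $\rho_k$ and smooth densities compactly supported in the interior. The function $p\mapsto\mathbb E F_\lambda((1-\eta)p+\eta Z)$ is smooth and separately concave. It is at most $F_\lambda(\rho)$ at $\rho$, and at least $f_\lambda-o(1)$ uniformly as $\eta\to0$. Subtract $\eta\sum_k\|p_k\|^2$, add a small constant, and approximate in $C^2$ by a rational polynomial. Rational $\lambda$ suffice because $F_\lambda(\rho)$ is Lipschitz in $\lambda$. ∎

### C. Proof of Theorem 2

**Converse proof: $\mathcal I\subseteq\mathcal R(1/2)$.** With correlated states, $Y^{<i}$ need not be a conversation about $S(i)$, because the future states supply correlated private randomness. We remove this correlation by disclosing one random component of each future state, a conditioning device from [17].

Let $J(i)$ be i.i.d. uniform on $\{1,2\}$ and independent of everything else. Put $W(i)=(J(i),S_{3-J(i)}(i))$. For a fixed stage $i$, set
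$$Z=(S^{<i},W^{>i}),\qquad U(i)=(Z,Y^{<i}).$$
The variable $Z$ is independent of $S(i)$. Given $Z$, the three variables $S(i)$, $S_1^{>i}$ and $S_2^{>i}$ are independent, since $Z$ fixes one component at each future stage. Hence, for each initial segment $\pi$ of $Y^{<i}$,
$$P(z,s(i),s_1^{>i},s_2^{>i},\pi)=P(z)\,\rho(s(i))\prod_{k=1}^2 g_k(z,s_k(i),s_k^{>i},\pi).$$
So, given $(Z,\pi,S(i))$, the two futures are independent, and the law of $S_k^{>i}$ depends on $S(i)$ only through $S_k(i)$. As in the converse of Theorem 1, it follows that $U(i)$ is a conversation, with first message $Z$. The variables of stage $i$ form a scheme with $V_1,V_2$ constant.

Let $\Xi=(S_2^T,W^T)$. Since $Y^T$ determines $S_1^T$,
$$\begin{aligned}\tfrac T2H(S_1\mid S_2)&=H(S_1^T\mid\Xi)=\sum_i I(S_1^T;Y(i)\mid Y^{<i},\Xi)\\&=\sum_i\Big[H(S_1(i)\mid Y^{<i},\Xi)+I(S_1^T;Y(i)\mid Y^{<i},\Xi,S_1(i))\Big].\end{aligned}$$
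The pair $(U(i),S_2(i))$ is a function of $(Y^{<i},\Xi)$. If $J(i)=2$, then $\Xi$ contains $S_1(i)$. Also, $J(i)$ is independent of $(S(i),U(i))$. So the first term is at most $\frac12H(S_1(i)\mid U(i),S_2(i))$.

In the second term, $Y_2(i)$ can be dropped, because it is produced from $(Y^{<i},\Xi)$ by independent noise. That term is therefore at most
$$H(Y_1(i)\mid U(i),S_1(i))-H(Y_1(i)\mid S_1(i),X_1(i))=I(X_1(i);Y_1(i)\mid S_1(i),U(i)).$$
Rearranging,
$$\tfrac12\sum_i I(S_1(i);U(i)\mid S_2(i))\le\sum_i I(X_1(i);Y_1(i)\mid S_1(i),U(i)).$$
The same holds with the DMs exchanged, for the same $U(i)$. The uniform mixture over $i$ satisfies (5) with $\theta=1/2$. ∎

**Implementability: $\mathcal R(1)\subseteq\mathcal I$.** Repeat Steps 1–4 with $V_k=X_k$ and one change. In Step 2, the listener $3-k_j$ uses its own states, through the kernel $P^n(\cdot\mid\mathbf u^{j-1},\mathbf s_{3-k_j})$. The required rate becomes
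$$\iota_j=I(S_{k_j};U_j\mid U^{j-1},S_{3-k_j}).$$
By the chain rule and (2), these rates sum to $I(S_k;U\mid S_{3-k})$ over the messages of DM $k$. For a mute speaker, (5) gives $\iota_j=0$, so the speaker's and listener's kernels agree almost surely. The right side of (6) is $I(X_k;Y_k\mid S_k,U)$. Nothing else in Steps 1–4 uses the independence of the states. ∎

**Optimality of the constant 1.** Let $S_1$ be a fair bit and $S_2$ a constant. DM 1 is monitored through $Y_1=(S_1,Y')$, where $Y'$ is the output of a binary symmetric channel of capacity $\theta\ln2$ with input $X_1$. The payoff is $\mathbf 1\{X_2=S_1\}$. The choice $U=S_1$ shows that payoff 1 is reached in $\mathcal R(\theta)$. For $\theta<1$ it is not reached in $\mathcal I$, by (4) and Fano's inequality. ∎

**Optimality of the constant 1/2.** We will use the following consequence of compactness.

(∗) If $\phi$ and $e\ge0$ are continuous on a compact set and $\phi\le0$ wherever $e=0$, then for each $\eta>0$ there is $\kappa$ with $\phi\le\eta+\kappa e$.

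*The instance.* Fix $L\ge1$ and a prime $q>2L$. The state consists of independent *layers* $\ell=1,\dots,2L$ over $\mathbb F_q$. In layer $\ell$, the indices $c,d$ range over the integers $\ell-L,\dots,L$.

- DM 1 holds uniform variables $\alpha_{\ell,c}$, and DM 2 holds uniform variables $\beta_{\ell,d}$.
- For each pair with $c+d>\ell$, DM 1 holds a uniform variable $\gamma_{\ell,c,d}$, and DM 2 holds $\gamma'_{\ell,c,d}=\alpha_{\ell,c}\beta_{\ell,d}-\gamma_{\ell,c,d}$.

All the $\alpha$'s, $\beta$'s and $\gamma$'s are independent.

Each action has a visible part and a hidden part. The visible part consists of $L(L+1)/2$ field elements, and $Y_k$ consists of $S_k$ and this part. The hidden parts are vectors $(o_{\ell,c})$ for DM 1 and $(o'_{\ell,c})$ for DM 2. The payoff is 1 if
$$o_{\ell,c}+o'_{\ell,c}=\alpha_{\ell,c}\,\beta_{\ell,\ell-c}\quad\text{for all }(\ell,c),\tag{7}$$
and 0 otherwise. The number of equations in (7) is
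$$N=\sum_{\ell=1}^{2L}(2L-\ell+1)=L(2L+1).$$

*Payoff 1 is implementable.* For each integer $g$, form a *group* from layer $\ell$ of stage $g-\ell$, for $\ell=1,\dots,2L$. Each layer of each stage belongs to exactly one group. We discard the groups with $g<2L+2$ or $g>T+1$, which affects at most $4L$ stages. Variables now refer to one fixed group.

At stage $g-2L-1$, DM 1 displays the $L(L+1)/2$ syndromes
$$\sum_{t=1}^{c+L}t^{e}\,\alpha_{t,c},\qquad 1\le c\le L,\quad 0\le e<c.$$
DM 2 displays the same syndromes of the $\beta$'s.

Consider the equation $(\ell,c)$, to be met at stage $g-\ell$, and put $d=\ell-c$. Write $a_t=\alpha_{t,c}$ and $b_t=\beta_{t,d}$ for $1\le t\le\ell$. The layers $t>\ell$ of the group have already been revealed. So both DMs know $\sum_{t\le\ell}t^ea_t$ for $0\le e<c$, and $\sum_{t\le\ell}t^eb_t$ for $0\le e<d$.

If $d\le0$, then $c\ge\ell$, and these sums determine the vector $a$ through a Vandermonde system. DM 2 outputs $a_\ell b_\ell$ and DM 1 outputs 0. The case $c\le0$ is symmetric.

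Now let $c,d\ge1$. Put $\mu_t=\prod_{t'\le\ell,\,t'\ne t}(t-t')^{-1}$, and for $1\le j<\ell$ put
$$\mathcal C_j=\Big\{x\in\mathbb F_q^\ell:\ \sum_t t^ex_t=0\text{ for }0\le e<j\Big\}.$$
By Lagrange interpolation, $\sum_t\mu_tF(t)=0$ for every polynomial $F$ of degree at most $\ell-2$. Counting dimensions, $\mathcal C_c$ consists of the vectors $(\mu_tF(t))_t$ with $\deg F<\ell-c=d$. Therefore $\sum_t\mu_t^{-1}x_ty_t=0$ for all $x\in\mathcal C_c$ and $y\in\mathcal C_d$.

From the known sums, the DMs compute common vectors $\hat a,\hat b$ with $a-\hat a\in\mathcal C_c$ and $b-\hat b\in\mathcal C_d$. Expanding the orthogonality relation gives
$$\mu_\ell^{-1}a_\ell b_\ell=-\sum_{t<\ell}\mu_t^{-1}a_tb_t+\sum_{t\le\ell}\mu_t^{-1}\big(a_t\hat b_t+\hat a_tb_t-\hat a_t\hat b_t\big).$$
For $t<\ell$ we have $c+d>t$, so $a_tb_t=\gamma_{t,c,d}+\gamma'_{t,c,d}$. These two variables belong to a future stage and are foreseen by DM 1 and DM 2 respectively. The right side is thus a sum of terms each known to one DM, and (7) can be met. The average payoff is at least $1-4L/T$.

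*Every nearly perfect scheme is expensive.* Take a scheme in which (7) fails with probability at most $\epsilon$. We use the direct-sum embedding of [11], adapted to the variables $\gamma,\gamma'$.

Number the pairs $(\ell,c)$ lexicographically by $\nu=1,\dots,N$, and write $\alpha_\nu=\alpha_{\ell,c}$ and $\beta_\nu=\beta_{\ell,\ell-c}$. Every product split as $\gamma+\gamma'$ in the state then has the form $\alpha_{\nu'}\beta_{\nu''}$ with $\nu'>\nu''$.

Fix $\nu$. Let $Z_\nu$ consist of $\alpha_{>\nu}$, $\beta_{<\nu}$, the $\gamma$'s of the products with $\nu'>\nu$, and the $\gamma'$'s of the products with $\nu'\le\nu$. In the last case $\nu''<\nu$. It follows that:

- $Z_\nu$, $\alpha_{\le\nu}$ and $\beta_{\ge\nu}$ are independent;
- $(Z_\nu,\alpha_{\le\nu})$ and $(S_1,\beta_{<\nu})$ determine each other;
- $(Z_\nu,\beta_{\ge\nu})$ and $(S_2,\alpha_{>\nu})$ determine each other.

By (2), the pairs $(\alpha_{\le\nu},X_1)$ and $(\beta_{\ge\nu},X_2)$ are independent given $(Z_\nu,U)$. Hence
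$$\begin{aligned}H(\alpha_\nu\mid U,S_2,\alpha_{>\nu})&=H(\alpha_\nu\mid U,Z_\nu),\\ H(\beta_\nu\mid U,S_1,\beta_{<\nu})&=H(\beta_\nu\mid U,Z_\nu).\end{aligned}\tag{8}$$

Suppose two independent pairs $(\alpha,o)$ and $(\beta,o')$ satisfy $o+o'=\alpha\beta$ almost surely. Comparing two points of each support gives $(\alpha-\tilde\alpha)(\beta-\tilde\beta)=0$. So $\alpha$ or $\beta$ is constant, and $H(\alpha)+H(\beta)\le\ln q$. By (∗), all independent pairs satisfy
$$H(\alpha)+H(\beta)\le\ln q+\eta+\kappa\Pr(o+o'\ne\alpha\beta).$$
Apply this conditionally on $(Z_\nu,U)$, sum over $\nu$, and use (8). Since $S_1$ is determined by $S_2$ and the $\alpha$'s, and $S_2$ by $S_1$ and the $\beta$'s,
$$H(S_1\mid U,S_2)+H(S_2\mid U,S_1)\le N(\ln q+\eta+\kappa\epsilon).$$
Also $H(S_1\mid S_2)=H(S_2\mid S_1)=N\ln q$. Therefore
$$I(S_1;U\mid S_2)+I(S_2;U\mid S_1)\ge N(\ln q-\eta-\kappa\epsilon).$$
The right sides of (5) sum to at most $L(L+1)\ln q$. Let $\epsilon\to0$ and then $\eta\to0$. Payoff 1 can be reached in $\mathcal R(\theta)$ only if
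$$\theta\le\frac{L+1}{2L+1}.$$
For any $\theta>1/2$, this fails once $L$ is large. ∎

### D. Comments on Theorem 2

The case $L=1$ shows the mechanism. Each DM displays the sum of a variable from stage $i$ and a variable from stage $i+1$. At stage $i$, these sums allow the DMs to split a product between them, by Beaver's multiplication technique [18]. Once stage $i$ is revealed, the same sums disclose the variables of stage $i+1$. Two displayed symbols then do the work of three.

For larger $L$, we use the multiplication property of polynomial codes familiar from secure computation [19]. Each Reed–Solomon syndrome vector is paired with a different partner as successive layers are revealed, and the gain $(2L+1)/(L+1)$ tends to two. In particular, (4) cannot be extended to correlated states simply by conditioning on the other DM's state, although that is the correct rule for dedicated links [8].

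## IV. Application to power control in a cognitive radio network

Two primary Txs are each idle or busy with probability $1/2$, independently, and each foresees its own activity. A busy Tx chooses a nonzero power level. The other Txs observe it through a discrete memoryless channel of capacity $C$. An idle Tx produces a distinct "idle" signal, so states are revealed. The follower is a secondary Tx. The payoff is 1 if it transmits when both primaries are idle, or stays silent when at least one is busy. It is 0 otherwise.

**Proposition 2.** *In this model $w^*=1$ if and only if $C\ge\ln2+\frac14$, which is about $1.361$ bits. At equality, Theorem 1 would fail if the closure were omitted or the number of messages were bounded.*

*Proof.* The right side of (4) is at most $C/2$, and capacity-achieving power levels attain this value. The left side is the cost of computing a Boolean AND. The function and the conversation used below come from the work of Ma, Ishwar and Gupta on that problem [9], [10]; we check the properties we need.

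For $0\le x\le y\le1$, put
$$G(x,y)=G(y,x)=h(y)+x(1-y)\Big(\ln\frac{1-y}{y}-1\Big),$$
extended by continuity at the boundary. Fix $x\in(0,1)$. The map $y\mapsto G(x,y)$ is affine on $[0,x]$ and differentiable at $x$. On $(x,1)$ its second derivative is $(x-y)/(y^2(1-y))<0$. So $G$ is separately concave. Also $G(\frac12,\frac12)=\ln2-\frac14$.

Let $x,y$ be the posterior probabilities, given $U$, that the two primaries are idle. The follower errs with conditional probability at least $\min(xy,1-xy)$. Wherever this vanishes, $G(x,y)=h(x)+h(y)$. By (∗), Lemma 1(b) and Jensen's inequality, a scheme with error probability $\epsilon$ that satisfies (4) has
$$C\ge I(S_1;U)+I(S_2;U)\ge2\ln2-G(\tfrac12,\tfrac12)-\eta-\kappa\epsilon.$$
Letting $\epsilon\to0$ and then $\eta\to0$ proves necessity.

For sufficiency, represent "Tx $k$ is busy" as $\xi_k\le1/2$, with $\xi_k$ private and uniform on $[0,1]$. For $t=\frac1{2n},\frac2{2n},\dots,\frac12$, the Txs say in turn whether $\xi_k\le t$, and they stop at the first "yes". The follower transmits if there is none, and never errs. As $n\to\infty$,
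$$H(S\mid U)\to\int_0^{1/2}2(1-t)\,h\Big(\frac1{2(1-t)}\Big)dt=\ln2-\frac14.$$
If a fair coin decides who speaks first, each $I(S_k;U)$ tends to $\frac12(\ln2+\frac14)$. Replacing the conversation by silence with vanishing probability makes (4) hold whenever $C\ge\ln2+\frac14$.

At equality, an error-free scheme would need equality in every use of Jensen's inequality. But its first informative message moves one posterior above $1/2$ with positive probability, and $G(\frac12,\cdot)$ lies strictly below its tangent at $1/2$ there. So no single scheme attains payoff 1.

For a bounded number of messages, Carathéodory's theorem bounds all message alphabets. It is applied to each message in turn, preserving the conditional law of $(S,X,A)$ and the terms of (4). The resulting set of outcomes is compact, so it stays away from payoff 1. ∎

For comparison, having each primary describe its whole state requires $C\ge2$ bits. The direct analogue of (1) for each primary, $I(S_k;A\mid S_{3-k})\le C/2$, asks only for $C\ge1$ bit and is therefore not sufficient. With noiseless monitoring, three nonzero power levels permit perfect spectrum sharing and two do not.

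## V. Concluding remarks

With independent local states and separate monitoring channels, the constraint of [1] extends to any number of informed DMs, provided the follower's action is replaced by a conversation. For two DMs with correlated and revealed states, conversations describe the information requirement to within a factor of two, and no smaller factor holds for all instances. The exact implementable set for correlated states remains open. Our results also do not cover signals that depend on the actions of several informed DMs, or signals that differ from one listener to another. These models contain two-way and broadcast channel problems.
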